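# Sharp Consistency Rates for the Kernel Deviation from Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel deviation from stationarity (KDS) fits a stochastic differential equation (SDE) to samples of its stationary law. Lorch, Krause and Schölkopf proved that it vanishes exactly at stationarity when the kernel is Matérn and the SDE has bounded, nondegenerate Lipschitz coefficients. We prove a sharp quantitative version for all Lipschitz SDEs and all targets of finite variance. Over a fixed time, the SDE moves the target by a Wasserstein distance of at most $C\,\mathrm{KDS}^{1/(2\nu+d)}$ for the Matérn kernel of smoothness $\nu>2$, and at most $C/\sqrt{\log(e+1/\mathrm{KDS})}$ for the Gaussian kernel. Both rates are optimal, and neither requires boundedness, ellipticity or ergodicity. We also characterize the consistent translation-invariant kernels, allowing merely measurable coefficients, and derive convergence rates for the minimum-KDS estimator.

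## 1 Introduction

Many systems with feedback can be measured only at equilibrium. Lorch et al. (2024) model such measurements by the stationary law of an SDE

$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dB_t \tag{1}$$

in $\mathbb R^d$. They learn $f$ and $\sigma$ from a target distribution $\mu$ by minimizing the KDS. This is justified by their consistency theorem, which states that the KDS is zero if and only if $\mu$ is stationary. It assumes a Matérn kernel with $\nu>2$, a target with a density, bounded Lipschitz $f$ and $\sigma$, and positive definite $\sigma\sigma^\top$.

Two questions remain. First, their experiments use a Gaussian kernel and unbounded drifts, which the theorem does not cover, and they leave consistency for more general models open. Second, training does not reach zero loss, and the theorem says nothing about a small positive KDS. We answer both questions.

**General models and kernels.** A four times differentiable translation-invariant kernel is consistent if and only if its spectral measure has full support. The coefficients need only be measurable, with $|f|+|\sigma|^2$ integrable under $\mu$ (Theorem 2).

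**A small KDS implies near-stationarity.** Our main result, Theorem 4, bounds the Wasserstein distance between $\mu$ and its evolution under (1) in terms of the KDS. It holds for all Lipschitz coefficients, including unbounded ones and $\sigma=0$. For contractive SDEs, it also bounds the distance to the stationary law.

**Optimal rates.** The resulting rates cannot be improved, even among smooth SDEs satisfying the assumptions of Lorch et al. (Theorem 7).

**Guarantees for the learned model.** The bound is uniform over SDEs and applies to empirical measures. It therefore gives convergence rates for the minimum-KDS estimator over any uniformly Lipschitz model class (Theorem 8).

Section 2 fixes notation. Section 3 presents the consistency results, and Section 4 applies them to learning. Section 5 discusses related work. Complete proofs are in Appendix B.

## 2 Background

We write $|\cdot|$ for Euclidean and Frobenius norms, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $m_q(\mu)=\mathbb E_\mu\langle x\rangle^q$. Targets $\mu$ are Borel probability measures and need not have densities. Positive constants $c,C$ may change from line to line.

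**Kernels.** Throughout, the kernel has the form

$$k(x,x')=\int e^{i\xi\cdot(x-x')}\,\Lambda(d\xi),\qquad \int\langle\xi\rangle^4\,\Lambda(d\xi)<\infty,$$

with a symmetric nonnegative measure $\Lambda$. By Bochner's theorem, these are the real translation-invariant kernels of class $C^4$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$, and let $\lambda$ be the density of the absolutely continuous part of $\Lambda$. For the Matérn kernel with $\nu>2$ and the Gaussian kernel, both with bandwidth $\gamma$, the measure $\Lambda$ is absolutely continuous with

$$\lambda(\xi)\propto(2\nu/\gamma^2+|\xi|^2)^{-\nu-d/2}\qquad\text{and}\qquad\lambda(\xi)\propto e^{-\gamma^2|\xi|^2/2},$$

respectively.

**Stochastic differential equations.** For Borel $f,\sigma$, we call $\mu$ *stationary* if, on every interval $[0,T]$, equation (1) has a weak solution with $X_t\sim\mu$ for all $t$. For Lipschitz coefficients, uniqueness in law makes this the usual notion. Put $a=\sigma\sigma^\top$ and

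$$\mathcal Lh=f\cdot\nabla h+\tfrac12\operatorname{tr}(a\nabla^2h).$$

We write $\mathcal L\in\mathcal S_K$ if $f$ and $\sigma$ are $K$-Lipschitz and $|f(0)|,|\sigma(0)|\le K$. In that case, $X^x$ is the solution started at $x$, $P_t\varphi(x)=\mathbb E\varphi(X_t^x)$, and $\mu P_t$ is the law at time $t$ when $X_0\sim\mu$.

**Measuring nonstationarity.** The KDS of Lorch et al. (2024) is

$$\mathrm{KDS}(\mathcal L,\mu)=\Big(\sup_{\|h\|_{\mathcal H}\le1}\mathbb E_\mu[\mathcal Lh]\Big)^2 .$$

The Wasserstein distance $W_1(\mu,\mu')$ is the supremum of $\mathbb E_\mu\varphi-\mathbb E_{\mu'}\varphi$ over $1$-Lipschitz $\varphi$. For $T>0$, define the *displacement*

$$\Delta_T(\mathcal L,\mu)=\sup_{0\le t\le T}W_1(\mu P_t,\mu).$$

It vanishes if and only if $\mu$ is stationary. We call the SDE *contractive at time $T$* if $W_1(\delta_xP_T,\delta_yP_T)\le\frac12|x-y|$ for all $x,y$.

## 3 From a Small KDS to Stationarity

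### 3.1 A Spectral Form of the KDS

The proof of Lorch et al. uses that the Matérn RKHS contains $C_c^\infty$. The Gaussian RKHS contains no nonzero function of compact support, so we work with the exponentials $e_\xi(x)=e^{i\xi\cdot x}$ instead. Set

$$\psi(\xi)=\mathbb E_\mu[\mathcal Le_\xi]=\mathbb E_\mu\Big[\big(i\xi\cdot f-\tfrac12\xi^\top a\,\xi\big)e_\xi\Big].$$

**Lemma 1.** *If $\mathbb E_\mu[|f|+|\sigma|^2]<\infty$, then $\psi$ is continuous and*

$$\mathrm{KDS}(\mathcal L,\mu)=\int|\psi|^2\,d\Lambda=\mathbb E_{(x,x')\sim\mu\otimes\mu}\big[\mathcal L_x\mathcal L_{x'}k(x,x')\big].$$

### 3.2 Consistency

Call $k$ *consistent* for $(\mathcal L,\mu)$ if $\mathrm{KDS}(\mathcal L,\mu)=0$ is equivalent to the stationarity of $\mu$.

**Theorem 2.** *The following are equivalent.*

1. *The support of $\Lambda$ is $\mathbb R^d$.*
2. *The kernel is consistent for all Borel $f,\sigma$ and all $\mu$ with $\mathbb E_\mu[|f|+|\sigma|^2]<\infty$.*
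3. *The kernel is consistent whenever $f$ is smooth, bounded and Lipschitz, $\sigma=\sqrt2I$, and $\mu$ has a smooth positive density.*

This contains the theorem of Lorch et al. and covers the Gaussian kernel. Sufficiency combines a known Fourier argument (Simon-Gabriel and Schölkopf, 2018) with the superposition principle of Trevisan (2016). For necessity, we perturb a stationary density at frequencies outside the support of $\Lambda$.

### 3.3 Bounding the Displacement

To bound the displacement, we want to write $\varphi-P_\tau\varphi$ as $\mathcal Lh$ for some $h\in\mathcal H$. The formal solution is $h=-\int_0^\tau P_t\varphi\,dt$. Without ellipticity, this function may be only Lipschitz, and it need not decay. However, an approximate inequality suffices, and it has a much more regular solution.

**Lemma 3.** *Let $\mathcal L\in\mathcal S_K$, $0<\tau\le T$ and $r\ge4$, and let $\varphi$ be $1$-Lipschitz. There is a real Schwartz function $h(x)=\int e^{i\xi\cdot x}\hat h(\xi)\,d\xi$ such that*

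$$\varphi(x)-P_\tau\varphi(x)\le\mathcal Lh(x)+C\langle x\rangle^2/r\quad\text{for all }x, \tag{2}$$

$$\operatorname{supp}\hat h\subset\{|\xi|\le r\},\qquad\int\langle\xi\rangle^{d+4}|\hat h(\xi)|^2\,d\xi\le Cr^{d+2}. \tag{3}$$

*The constant $C$ depends only on $d$, $K$ and $T$.*

The proof replaces $P_t\varphi$ by an inf-convolution. A coupling shows that this remains an approximate supersolution of the backward equation after a small affine change of variables. We then average over such changes. Random translations make the average band-limited. Random linear maps smooth it at the scale $\langle x\rangle/r$, which grows in the tails. This second effect prevents a loss in the rate from the infinite volume of $\mathbb R^d$.

The kernel enters our main result only through

$$\ell(r)=r^{-(d+4)}\operatorname*{ess\,inf}_{|\xi|\le r}\ \langle\xi\rangle^{d+4}\lambda(\xi).$$

**Theorem 4.** *There is a constant $C$, depending only on $d$, $K$ and $T$, such that*

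$$\Delta_T(\mathcal L,\mu)\le\frac Cr\left(m_2(\mu)+\sqrt{\frac{\mathrm{KDS}(\mathcal L,\mu)}{\ell(r)}}\right) \tag{4}$$

*for every $\mathcal L\in\mathcal S_K$, every $\mu$ with $m_2(\mu)<\infty$, and every $r\ge4$ with $\ell(r)>0$.*

Choosing $r$ gives explicit rates. Put $\omega(0)=0$ and, for $\varepsilon>0$,

$$\omega(\varepsilon)=\begin{cases}\varepsilon^{1/(2\nu+d)}&\text{for the Matérn kernel with }\nu>2,\\[2pt] \big(\log(e+1/\varepsilon)\big)^{-1/2}&\text{for the Gaussian kernel.}\end{cases}$$

**Corollary 5.** *For these kernels, there is $C=C(d,K,T,k)$ such that all $\mathcal L\in\mathcal S_K$ and all $\mu$ with $m_2(\mu)<\infty$ satisfy*

$$\Delta_T(\mathcal L,\mu)\le C\,m_2(\mu)\,\omega\big(\mathrm{KDS}(\mathcal L,\mu)\big).$$

*If the SDE is contractive at time $T$, it has a unique stationary law $\pi$ with finite mean, and $W_1(\mu,\pi)\le2\Delta_T(\mathcal L,\mu)$.*

The second statement applies to the stable linear models and to the neural network models of Lorch et al. A linear SDE with constant noise and drift matrix $A$ is contractive once $\|e^{TA}\|_{\mathrm{op}}\le\frac12$. Their neural network drift is $-x$ plus a bounded Lipschitz function, and their $\sigma$ is constant and invertible. Such a drift is dissipative at large distances, so $W_1(\delta_xP_t,\delta_yP_t)\le Ce^{-ct}|x-y|$ by Eberle (2016).

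The other direction of consistency also has a quantitative form.

**Proposition 6.** *If $\mathcal L\in\mathcal S_K$ and $m_4(\mu)<\infty$, then, with $C=C(d,K,T)$,*

$$\mathrm{KDS}(\mathcal L,\mu)\le C\,m_4(\mu)\int\langle\xi\rangle^4\min\{1,\langle\xi\rangle\Delta_T(\mathcal L,\mu)\}\,\Lambda(d\xi).$$

Thus, for Matérn and Gaussian kernels, along any sequence of models in $\mathcal S_K$ and targets with bounded fourth moments, the KDS tends to zero if and only if the displacement does.

### 3.4 Sharpness

Suppose that $\Lambda=\lambda\,d\xi$ with $\lambda$ bounded, and put $\bar\lambda(r)=\operatorname{ess\,sup}_{|\xi|\ge r}\lambda(\xi)$.

**Theorem 7.** *The following hold for all sufficiently large $r$, with $K,c,C$ independent of $r$.*

*(a) Fix $T>0$. There are $\mathcal L_r\in\mathcal S_K$, with smooth bounded drift and constant invertible $\sigma$, and smooth positive densities $\mu_r$ with $m_4(\mu_r)\le C$, such that*

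$$\mathrm{KDS}(\mathcal L_r,\mu_r)\le C\bar\lambda(r),\qquad\Delta_T(\mathcal L_r,\mu_r)\ge c/r.$$

*(b) Let $k$ be Matérn and $d\ge2$. There is a single smooth Lipschitz SDE, contractive at time $2$ and with stationary density $\pi=\mathcal N(0,I)$, and there are densities $\frac12\pi\le\mu_r\le\frac32\pi$, such that*

$$\mathrm{KDS}(\mathcal L,\mu_r)\le Cr^{-(2\nu+d)},\qquad W_1(\mu_r,\pi)\ge c/r.$$

*(c) Let $k$ be Gaussian and $d\ge1$. For $f(x)=-x$, $\sigma=\sqrt2I$ and $\pi=\mathcal N(0,I)$, there are densities $\frac12\pi\le\mu_r\le\frac32\pi$ such that*

$$\mathrm{KDS}(\mathcal L,\mu_r)\le Ce^{-cr^2},\qquad W_1(\mu_r,\pi)\ge c/r.$$

By (a), neither rate $\omega$ can be improved in any dimension. Parts (b) and (c) attain the rates with one fixed contractive SDE.

Part (a) also applies to other kernels. Suppose $\lambda$ is radial, continuous and positive, and $\langle\xi\rangle^{d+4}\lambda(\xi)$ is eventually nonincreasing in $|\xi|$. This function tends to zero because $\langle\xi\rangle^4\lambda$ is integrable. Hence $\bar\lambda(r)\le\ell(r)$ for large $r$, and both sides of (4) have order $1/r$ in example (a).

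**Example (the second moment).** Let $f(x)=-x$, $\sigma=0$ and $1\le q<2$. For $R\ge1$, take $\mu=(1-R^{-q})\delta_0+R^{-q}\mathcal N(0,R^2I)$. Then $m_q(\mu)$ is bounded in $R$, and

$$\psi(\xi)=R^{-q}|R\xi|^2e^{-|R\xi|^2/2}.$$

Hence $\mathrm{KDS}\le CR^{-2q-d}$, while the test function $|x|$ gives $\Delta_T\ge cR^{1-q}$. A uniform Matérn rate under a $q$-th moment bound would therefore require $q\ge(2\nu+2d)/(2\nu+d-2)$. The right side tends to $2$ as $\nu\downarrow2$, so no lower moment suffices for all $\nu>2$.

## 4 Learning from Interventional Data

Suppose that, for each of $M$ environments, we observe a dataset $D_i$ of $N\ge2$ independent samples from $\mu_i$. A model assigns an SDE to each environment, typically through shared mechanisms and separate intervention parameters. We therefore allow any nonempty model class $\mathcal M\subset(\mathcal S_K)^M$. The empirical objective of Lorch et al. is the U-statistic

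$$\widehat{\mathrm{KDS}}(\mathcal L,D)=\frac1{N(N-1)}\sum_{m\ne n}\mathcal L_x\mathcal L_{x'}k(x^{(m)},x^{(n)}).$$

Let $\varepsilon_*=\inf_{\mathcal M}\sum_i\mathrm{KDS}(\mathcal L_i,\mu_i)$. This is zero if some model in $\mathcal M$ makes every $\mu_i$ stationary.

**Theorem 8.** *Let $k$ be Matérn with $\nu>2$ or Gaussian, and assume $m_4(\mu_i)<\infty$ for all $i$. Let $(\hat{\mathcal L}_1,\dots,\hat{\mathcal L}_M)\in\mathcal M$ be a measurable estimator that minimizes $\sum_i\widehat{\mathrm{KDS}}(\mathcal L_i,D_i)$ to within $1/N$. Then*

$$\mathbb E\,\Delta_T(\hat{\mathcal L}_i,\mu_i)\le C\,\omega(\varepsilon_*+1/N)\qquad\text{for every }i.$$

*The constant depends only on $d,K,T,k,M$ and the fourth moments. If all SDEs in $\mathcal M$ are contractive at time $T$, the same bound holds for $\mathbb E\,W_1(\hat\pi_i,\mu_i)$, where $\hat\pi_i$ is the learned stationary law.*

For a well-specified class, the bound is of order $N^{-1/(2\nu+d)}$ with the Matérn kernel and $(\log N)^{-1/2}$ with the Gaussian kernel. No measure of the complexity of $\mathcal M$ appears, because Theorem 4 applies to an empirical measure for all models at once.

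## 5 Related Work

**Learning stationary diffusions.** The closest result is the consistency theorem of Lorch et al. (2024). Bleile et al. (2026) introduce a Stein-type variant of the KDS and show that it characterizes reversible stationary diffusions. They assume bounded coefficients, positive definite $a$, and an RKHS containing $C_c^\infty$. They also bound their objective from above using a Wasserstein distance, which is the direction of Proposition 6. Theorem 4 goes in the opposite direction.

**Kernel and Stein discrepancies.** Simon-Gabriel and Schölkopf (2018) show that full spectral support makes kernel embeddings injective on integrable distributions, and Barp et al. (2024) apply this to Stein discrepancies. Behme and Schnurr (2015) study $\psi=0$ as a criterion for invariance.

Bounding a distance by solving an equation for the generator is the approach to Stein's method due to Barbour (1988). Gorham et al. (2019) use it to bound $W_1$ by diffusion Stein discrepancies. They require Wasserstein decay, together with either constant covariance and stream coefficients or additional smoothness and nondegeneracy. Gorham and Mackey (2017) and Kanagawa et al. (2022) establish convergence control for kernel Stein discrepancies under dissipativity assumptions. These discrepancies test against vector fields, whereas the KDS tests only against gradients. Vayer and Gribonval (2023) study the related comparison of Wasserstein distances with the maximum mean discrepancy.

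**Degenerate equations.** Inf-convolution is a classical regularization (Lasry and Lions, 1986), and Ishii (1995) uses such regularizations for linear degenerate equations. Averaging functions that remain supersolutions under perturbed coefficients is Krylov's method of shaking the coefficients (Krylov, 2000; Barles and Jakobsen, 2002). Lemma 3 builds on these ideas. It adds a band-limited average over affine maps, which yields the global estimate (3).

## 6 Conclusion

For every Lipschitz SDE and every target of finite variance, a small Matérn or Gaussian KDS certifies approximate stationarity, and we have determined the optimal uniform rates. We have not optimized the dependence of the constants on the dimension, and a better Matérn exponent may hold under uniform ellipticity. Theorem 8 concerns near-global minimizers and the observed environments. It does not address the convergence of gradient descent or generalization to unseen interventions, and we do not claim that its rates in $N$ are optimal.

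## Appendix A: Additional Background

### A.1 Lipschitz SDEs

For $\mathcal L\in\mathcal S_K$, $s,t\le T$ and $q\in\{2,4\}$, solutions driven by the same Brownian motion satisfy the standard estimates

$$\mathbb E|X_t^x-X_t^y|^2\le\kappa^2|x-y|^2,\qquad\mathbb E\sup_{t\le T}\langle X_t^x\rangle^q\le C\langle x\rangle^q,\qquad\mathbb E|X_t^x-X_s^x|^2\le C\langle x\rangle^2|t-s|. \tag{5}$$

Here $\kappa=e^{(K+K^2/2)T}$ and $C=C(d,K,T)$; see Karatzas and Shreve (1991, Sections 5.2–5.3). In particular, $\Delta_T(\mathcal L,\mu)\le Cm_2(\mu)$. Dynkin's formula $P_tg-g=\int_0^tP_s\mathcal Lg\,ds$ holds for all $g\in C^2$ with bounded first and second derivatives.

### A.2 Superposition Principle

Let $(\mu_t)_{t\le T}$ be a weakly continuous curve of probability measures that solves $\partial_t\mu_t=\mathcal L^*\mu_t$ against compactly supported $C^{1,2}$ functions. Assume $\int_0^T\mathbb E_{\mu_t}[|f|+|a|]\,dt<\infty$. Then the martingale problem for $\mathcal L$ has a solution with continuous paths and marginals $\mu_t$ (Trevisan, 2016, Theorem 2.5). This solution is the law of a weak solution of (1) (Karatzas and Shreve, 1991, Proposition 5.4.6).

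### A.3 Empirical Measures

Let $\hat\mu$ be the empirical measure of $N$ independent samples from $\mu$. Theorem 1 of Fournier and Guillin (2015), applied to $W_1$ with fourth moments, implies

$$\mathbb E\,W_1(\hat\mu,\mu)\le C(d)\,m_4(\mu)^{1/4}N^{-1/(d+1)}. \tag{6}$$

### A.4 Band-Limited Densities and Their Perturbations

The *spectrum* of a function is the support of its distributional Fourier transform. Fix an even Schwartz probability density $\rho$ with $\rho(0)>0$ and spectrum in the unit ball. To obtain one, take a nonzero, even, nonnegative smooth function supported in $\{|\xi|\le\frac12\}$, square its inverse Fourier transform, and normalize.

Let $p_1$ be the probability density proportional to $\rho*e^{-\langle\cdot\rangle}$, and let $p_\beta(x)=\beta^dp_1(\beta x)$. Then $p_\beta$ is even, positive and Schwartz, with spectrum in $\{|\xi|\le\beta\}$. Since $|\nabla^je^{-\langle x\rangle}|\le C_je^{-\langle x\rangle}$ and $\rho\ge0$, we have $|\nabla^jp_\beta|\le C_{j,\beta}\,p_\beta$. Hence $\nabla\log p_\beta$ is smooth, bounded and Lipschitz.

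The examples in Theorems 2 and 7 have the form $\mathcal Lh=p^{-1}\operatorname{div}(pD\nabla h)$ and $\mu=(1+g)p$. Here $p$ is a positive Schwartz density, the symmetric matrix field $D$ and the function $g$ are smooth and bounded with bounded derivatives, $|g|\le\frac12$, and $\int gp=0$. Two integrations by parts give

$$\psi(\xi)=\int e_\xi\,\operatorname{div}(pD\nabla g)\,dx. \tag{7}$$

## Appendix B: Proofs

### B.1 Proof of Lemma 1

We have $|\mathcal Le_\xi|\le\langle\xi\rangle^2(|f|+|\sigma|^2)$. Thus $\psi$ is continuous and belongs to $L^2(\Lambda)$.

The RKHS consists of the functions $h=\int e_\xi\,g(\xi)\,\Lambda(d\xi)$ with $g\in L^2(\Lambda)$ and $g(-\xi)=\overline{g(\xi)}$, and $\|h\|_{\mathcal H}=\|g\|_{L^2(\Lambda)}$. Since $\int\langle\xi\rangle^2|g|\,d\Lambda<\infty$, differentiation under the integral and Fubini's theorem give $\mathbb E_\mu\mathcal Lh=\int g\psi\,d\Lambda$. By Cauchy–Schwarz, the supremum over the unit ball is $\|\psi\|_{L^2(\Lambda)}$, attained at a multiple of $\bar\psi$.

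The second equality follows from Fubini's theorem and

$$\mathcal L_x\mathcal L_{x'}k(x,x')=\int\mathcal Le_\xi(x)\,\overline{\mathcal Le_\xi(x')}\,\Lambda(d\xi). \tag{8}$$

∎

### B.2 Proof of Theorem 2

Assume $\mathbb E_\mu[|f|+|\sigma|^2]<\infty$. We first show that $\mu$ is stationary if and only if $\psi\equiv0$.

If $\mu$ is stationary, apply Itô's formula to $e_\xi(X_t)$. The stochastic integral has mean zero, because $\mathbb E\int_0^T|\sigma(X_t)|^2dt=T\,\mathbb E_\mu|\sigma|^2<\infty$. Taking expectations gives $T\psi(\xi)=0$.

Conversely, suppose $\psi\equiv0$. Fourier inversion gives $\mathbb E_\mu\mathcal Lh=0$ for $h\in C_c^\infty$, and mollification extends this to $C_c^2$. The constant curve $\mu_t=\mu$ therefore satisfies the assumptions of Appendix A.2, so $\mu$ is stationary.

*1 ⇒ 2.* A continuous function vanishes almost everywhere for a measure of full support if and only if it vanishes everywhere. Apply this to $\psi$ and use Lemma 1.

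*2 ⇒ 3.* This is a special case.

*3 ⇒ 1.* Suppose $\Lambda$ does not have full support. By symmetry, its support misses two closed balls of some radius $\beta>0$ centered at points $\pm\xi_0\ne0$. In (7), take

$$p=p_\beta,\qquad D=I,\qquad g(x)=\tfrac12\sin(\xi_0\cdot x).$$

Then $f=\nabla\log p_\beta$, $\sigma=\sqrt2I$ and $\mu=(1+g)p$ satisfy the assumptions of statement 3. The spectrum of $\operatorname{div}(p\nabla g)$ lies in the two balls, so the KDS is zero. However,

$$\int g\operatorname{div}(p\nabla g)=-\int|\nabla g|^2p<0.$$

Hence $\psi\not\equiv0$, and $\mu$ is not stationary. ∎

### B.3 Proof of Lemma 3

Put $\delta=2/r\le\frac12$. Subtracting a constant, we may assume $\varphi(0)=0$. Constants in this proof depend only on $d,K,T$ and, where indicated, the order of a derivative.

**Step 1: Inf-convolution.** For $t\in[0,\tau]$, let $u(t,y)=P_{\tau-t}\varphi(y)$. By (5), $u$ is jointly continuous and $\kappa$-Lipschitz in $y$, and $|u(t,y)|\le C\langle y\rangle$. The Markov property gives

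$$\mathbb E\,u(t+s,X_s^y)=u(t,y)\qquad(0\le t\le t+s\le\tau). \tag{9}$$

Define

$$v(t,x)=\min_y\Big\{u(t,y)+\frac{|x-y|^2}{\delta}\Big\}.$$

Comparison with $y=x$ shows that every minimizer satisfies $|x-y|\le\kappa\delta$. Thus $v(t,x)=\min_{|e|\le\kappa\delta}\{u(t,x+e)+|e|^2/\delta\}$. It follows that $v$ is jointly continuous and $\kappa$-Lipschitz in $x$, and that $|v-u|\le\kappa^2\delta$.

**Step 2: Affine changes of variables.** Let $A\in\mathbb R^{d\times d}$ with $|A|\le1$, let $b\in\mathbb R^d$, and set $\Phi(z)=z+\delta(Az+b)$. We claim that, for $0\le t\le t+s\le\tau$,

$$\mathbb E\,v\big(t+s,\Phi(X_s^z)\big)\le v\big(t,\Phi(z)\big)+Cs\delta\big(\langle z\rangle^2+|b|^2\big). \tag{10}$$

Let $y$ be a minimizer for $v(t,\Phi(z))$. Drive $Z=X^z$ and $Y=X^y$ by the same Brownian motion, and put $V=\Phi(Z)-Y$. Then $|V_0|\le\kappa\delta$ and

$$dV=\big[(I+\delta A)f(Z)-f(Y)\big]ds+\big[(I+\delta A)\sigma(Z)-\sigma(Y)\big]dB.$$

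Since $Z-Y=V-\delta(AZ+b)$, each bracket has norm at most $C(|V|+\delta\langle Z\rangle+\delta|b|)$. Itô's formula and (5) yield

$$\mathbb E|V_s|^2\le|V_0|^2+C\int_0^s\Big(\mathbb E|V_{s'}|^2+\delta^2\big(\langle z\rangle^2+|b|^2\big)\Big)ds'.$$

By Grönwall's inequality, $\mathbb E|V_{s'}|^2\le C\delta^2(\langle z\rangle^2+|b|^2)$. Substituting this into the integral gives

$$\mathbb E|V_s|^2\le|V_0|^2+Cs\delta^2\big(\langle z\rangle^2+|b|^2\big).$$

By the definitions of $v$ and $y$,

$$v(t+s,\Phi(Z_s))\le u(t+s,Y_s)+\frac{|V_s|^2}{\delta},\qquad v(t,\Phi(z))=u(t,y)+\frac{|V_0|^2}{\delta}.$$

Taking expectations and using (9) proves (10).

**Step 3: Averaging.** Fix a smooth probability density $\eta$ on $\mathbb R^{d\times d}$ supported in $\{|A|\le1\}$. Define

$$\tilde v(t,x)=\int v(t,x+\delta b)\,\rho(b)\,db,\qquad w(t,z)=\int\tilde v\big(t,(I+\delta A)z\big)\,\eta(A)\,dA.$$

The function $\tilde v(t,\cdot)$ is the convolution of $v(t,\cdot)$ with $\delta^{-d}\rho(\cdot/\delta)$. Hence $w$ is smooth in $z$, and its spatial derivatives are jointly continuous in $(t,z)$. Step 1 and the average of (10) give

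$$|w(t,z)-u(t,z)|\le C\delta\langle z\rangle,\qquad\mathbb E\,w(t+s,X_s^z)\le w(t,z)+Cs\delta\langle z\rangle^2. \tag{11}$$

**Step 4: Derivative bounds.** We claim that

$$|\nabla^nw(t,z)|\le C_n(\delta\langle z\rangle)^{1-n}\qquad(n\ge1). \tag{12}$$

Fix $t$. We may assume that $v(t,\cdot)$ is smooth with bounded derivatives of all positive orders. Indeed, mollifications of $v(t,\cdot)$ have this property, remain $\kappa$-Lipschitz, and converge uniformly. The corresponding derivatives of $w$ converge too, since they can be placed on $\rho$.

Write $Q=(A,b)\in\mathbb R^{d\times(d+1)}$ and $\bar z=(z,1)$, so that $Q\bar z=Az+b$ and $|\bar z|=\langle z\rangle$. For a first partial derivative $G$ of $v(t,\cdot)$ and a Schwartz function $S$ of $Q$, put

$$J[S](z)=\int G(z+\delta Q\bar z)\,S(Q)\,dQ.$$

Then $|J[S]|\le\kappa\|S\|_{L^1}$. Each first derivative of $w$ is a sum of $d$ such terms, with $S=(I+\delta A)_{ij}\,\eta(A)\rho(b)$. The chain rule gives

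$$(\partial_iG)(z+\delta Q\bar z)=\frac1{\delta\langle z\rangle^2}\sum_{l=1}^{d+1}\bar z_l\,\frac{\partial}{\partial Q_{il}}\big[G(z+\delta Q\bar z)\big].$$

Integrating by parts in $Q$, we obtain

$$\partial_jJ[S]=-\frac1\delta\sum_{i,l}\frac{\bar z_l}{\langle z\rangle^2}\,J\Big[\frac{\partial}{\partial Q_{il}}\big((I+\delta A)_{ij}S\big)\Big].$$

The derivatives of order $m$ of $\bar z_l/\langle z\rangle^2$ are $O(\langle z\rangle^{-1-m})$. By induction, each derivative of order $n$ of $J[S]$ is therefore a finite sum of terms $\delta^{-n'}\alpha(z)J[S']$ with $n'\le n$ and $|\nabla^m\alpha|\le C_{n,m}\langle z\rangle^{-n-m}$. The Schwartz seminorms of the functions $S'$ are bounded uniformly in $\delta\le\frac12$. Thus $|\nabla^nJ[S]|\le C_n(\delta\langle z\rangle)^{-n}$, which proves (12).

**Step 5: Integration in time.** Let $s=\tau/n$ and $t_i=is$. Apply Dynkin's formula to $w(t_{i+1},\cdot)$ in the second inequality of (11), with $t=t_i$, and sum over $i$. This gives

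$$w(\tau,z)-w(0,z)+\sum_{i=0}^{n-1}\int_0^s\mathbb E\,\mathcal Lw(t_{i+1},X_{s'}^z)\,ds'\le C\delta\langle z\rangle^2.$$

The function $\mathcal Lw$ is jointly continuous, and $|\mathcal Lw(t,x)|\le C\delta^{-1}\langle x\rangle$ by (12). By path continuity, (5) and dominated convergence, the sum tends to $\int_0^\tau\mathcal Lw(t,z)\,dt$ as $n\to\infty$.

Set $U=\int_0^\tau w(t,\cdot)\,dt$. Since $u(0,\cdot)=P_\tau\varphi$ and $u(\tau,\cdot)=\varphi$, the first inequality of (11) now gives

$$\varphi-P_\tau\varphi\le-\mathcal LU+C\delta\langle z\rangle^2. \tag{13}$$

Moreover, (11) and (12) imply

$$|\nabla^nU|\le C_n(\delta\langle z\rangle)^{1-n}\quad(n\ge1),\qquad|U|\le C\langle z\rangle. \tag{14}$$

**Step 6: Localization.** Let $\chi(z)=\rho(\delta z)/\rho(0)$ and $h=-\chi U$. By (14), $h$ is a Schwartz function. We have $0\le\chi\le C$ and $|\chi-1|\le C\delta|z|$. For $n\ge1$, the inequality $\langle\delta z\rangle\ge\max\{1,\delta\langle z\rangle\}$ gives

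$$|\nabla^n\chi|\le C_n\delta^n\langle\delta z\rangle^{-n}\le C_n\min\{\langle z\rangle^{-n},\ \delta\langle z\rangle^{1-n}\}. \tag{15}$$

The product rule reads

$$\mathcal Lh=-\chi\,\mathcal LU-U\,\mathcal L\chi-\nabla\chi^\top a\nabla U.$$

Since $|f|\le C\langle z\rangle$ and $|a|\le C\langle z\rangle^2$, (14) and (15) bound the last two terms in absolute value by $C\delta\langle z\rangle^2$. Also, $|(\chi-1)(\varphi-P_\tau\varphi)|\le C\delta\langle z\rangle^2$. Multiplying (13) by $\chi\ge0$ therefore proves (2).

**Step 7: Fourier bounds.** The spectrum of $\tilde v(t,\cdot)$ lies in the ball of radius $1/\delta$. Composition with $I+\delta A$ enlarges this radius to at most $1/\delta+1$. Integration in $A$ and $t$ preserves this bound, and multiplication by $\chi$ adds at most $\delta$. Since $1/\delta+1+\delta\le2/\delta=r$, the support statement in (3) follows.

By (14),

$$\|h\|_{L^2}^2\le C\int\langle z\rangle^2\rho(\delta z)^2\,dz\le Cr^{d+2}.$$

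Let $n=\lfloor d/2\rfloor+2$, so that $d+3\le2n\le d+4$. Leibniz's rule, (14) and (15) give $|\nabla^nh|\le C(\delta\langle z\rangle)^{1-n}$. Since $2(n-1)>d$, it follows that $\|\nabla^nh\|_{L^2}^2\le Cr^{2n-2}$. Plancherel's theorem and the support bound now yield

$$\int\langle\xi\rangle^{d+4}|\hat h|^2\,d\xi\le C\|h\|_{L^2}^2+Cr^{d+4-2n}\|\nabla^nh\|_{L^2}^2\le Cr^{d+2}.$$

∎

### B.4 Proof of Theorem 4

Lemma 1 applies because the coefficients grow at most linearly and $m_2(\mu)<\infty$. Fix $\tau\in(0,T]$ and a $1$-Lipschitz $\varphi$, and take $h$ from Lemma 3. Integrating (2) against $\mu$ and using Fubini's theorem gives

$$\mathbb E_\mu\varphi-\mathbb E_{\mu P_\tau}\varphi\le\int\hat h\,\psi\,d\xi+\frac{Cm_2(\mu)}r.$$

For almost every $\xi$ with $|\xi|\le r$, we have $\langle\xi\rangle^{-(d+4)}\le\lambda(\xi)/(r^{d+4}\ell(r))$. By Cauchy–Schwarz, (3) and Lemma 1,

$$\Big|\int\hat h\,\psi\,d\xi\Big|^2\le Cr^{d+2}\int_{|\xi|\le r}\frac{|\psi|^2}{\langle\xi\rangle^{d+4}}\,d\xi\le\frac{C\,\mathrm{KDS}(\mathcal L,\mu)}{r^2\,\ell(r)}.$$

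Take the supremum over $\varphi$ and $\tau$. ∎

### B.5 Proof of Corollary 5

For the Matérn kernel, $\langle\xi\rangle^{d+4}\lambda(\xi)\ge c\langle\xi\rangle^{4-2\nu}$, so $\ell(r)\ge cr^{-(2\nu+d)}$ for $r\ge4$. For the Gaussian kernel, $\ell(r)\ge cr^{-(d+4)}e^{-\gamma^2r^2/2}\ge ce^{-\gamma^2r^2}$.

Set $r(\varepsilon)=\varepsilon^{-1/(2\nu+d)}$ in the first case and $r(\varepsilon)=\gamma^{-1}\sqrt{\log(1/\varepsilon)}$ in the second. There is $\varepsilon_0>0$, depending only on $d$ and $k$, such that

$$r(\varepsilon)\ge4,\qquad\ell(r(\varepsilon))\ge c\,\varepsilon,\qquad1/r(\varepsilon)\le C\omega(\varepsilon)\qquad(0<\varepsilon\le\varepsilon_0). \tag{16}$$

Let $\varepsilon=\mathrm{KDS}(\mathcal L,\mu)$. If $0<\varepsilon\le\varepsilon_0$, use (4) with $r=r(\varepsilon)$ and recall that $m_2(\mu)\ge1$. If $\varepsilon=0$, let $r\to\infty$ in (4). If $\varepsilon>\varepsilon_0$, use $\Delta_T\le Cm_2(\mu)$.

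Now suppose that the SDE is contractive at time $T$. Then $P_T$ reduces Lipschitz constants by at least half. Hence $\mu\mapsto\mu P_T$ is a $\frac12$-contraction in $W_1$ on the complete space of laws with finite mean. Let $\pi$ be its unique fixed point. Each $\pi P_t$ is also a fixed point, so $\pi$ is stationary. Finally,

$$W_1(\mu,\pi)\le W_1(\mu,\mu P_T)+W_1(\mu P_T,\pi P_T)\le\Delta_T+\tfrac12W_1(\mu,\pi).$$

∎

### B.6 Proof of Proposition 6

Dynkin's formula gives

$$T\psi(\xi)=\big(\mathbb E_{\mu P_T}-\mathbb E_\mu\big)e_\xi-\int_0^T\big(\mathbb E_{\mu P_t}-\mathbb E_\mu\big)\mathcal Le_\xi\,dt.$$

The first term on the right has modulus at most $\min\{2,|\xi|\Delta_T\}$. For the second, the Lipschitz and growth bounds imply

$$|\mathcal Le_\xi(x)-\mathcal Le_\xi(y)|\le C\langle\xi\rangle^2\big(\langle x\rangle^2+\langle y\rangle^2\big)\min\{1,\langle\xi\rangle|x-y|\}.$$

Let $(x,y)$ be an optimal $W_1$ coupling of $\mu P_t$ and $\mu$. Cauchy–Schwarz, (5) and Jensen's inequality give

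$$\big|(\mathbb E_{\mu P_t}-\mathbb E_\mu)\mathcal Le_\xi\big|^2\le Cm_4(\mu)\langle\xi\rangle^4\,\mathbb E\min\{1,\langle\xi\rangle|x-y|\}\le Cm_4(\mu)\langle\xi\rangle^4\min\{1,\langle\xi\rangle\Delta_T\}.$$

The same bound therefore holds for $|\psi(\xi)|^2$. Integrate it against $\Lambda$. ∎

### B.7 Proof of Theorem 7

**(a)** Put $s=r+1$. In (7), take $p=p_1$, $D=s^{-2}I$ and $g(x)=\frac12\sin(sx_1)$. Then $f=s^{-2}\nabla\log p_1$ and $\sigma=\sqrt2I/s$, so the SDEs lie in one class $\mathcal S_K$. The fourth moments are bounded because $\mu_r\le\frac32p_1$. The function

$$\operatorname{div}(pD\nabla g)=\frac1{2s}\,\partial_1\big(p\cos(sx_1)\big)$$

has bounded $L^2$ norm and spectrum in $\{|\xi|\ge r\}$. Plancherel's theorem gives $\mathrm{KDS}\le C\bar\lambda(r)$.

Let $\phi(x)=\sin(sx_1)$ and $y(t)=\mathbb E_{\mu_rP_t}\phi$. Since $p$ is even and its Fourier transform vanishes at $2se_1$, we have $y(0)=\frac14$. Moreover, $|\mathcal L_r\phi+\phi|\le C/s$, so $y'\le-y+C/s$ and $y(T)\le\frac14e^{-T}+C/s$. As $\phi$ is $s$-Lipschitz,

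$$\Delta_T\ge\frac{y(0)-y(T)}s\ge\frac cr$$

for large $r$.

**(b)** Choose a smooth $\theta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\Pi(x)=xx^\top/|x|^2$ and

$$\Sigma(x)=\Pi(x)+\theta(|x|)\big(I-\Pi(x)\big),\qquad\Sigma(0)=I.$$

This matrix field is smooth, with bounded derivatives of all orders. For $R\ge1$, define

$$\sigma(x)=\sqrt2\,\Sigma(x/R),\qquad D(x)=\Sigma(x/R)^2,\qquad f(x)=-x+\operatorname{div}D(x).$$

Since $D(x)x=x$, we have $\mathcal Lh=\pi^{-1}\operatorname{div}(\pi D\nabla h)$. By (7) with $g=0$ and Theorem 2, $\pi$ is stationary.

The Lipschitz constants of $\sigma$ and $\operatorname{div}D$ are $O(R^{-1})$ and $O(R^{-2})$. Fix $R$ so large that

$$2(x-y)\cdot(f(x)-f(y))+|\sigma(x)-\sigma(y)|^2\le-|x-y|^2.$$

Itô's formula gives $\mathbb E|X_t^x-X_t^y|^2\le e^{-t}|x-y|^2$, so the SDE is contractive at time $2$.

Choose a nonzero smooth $\zeta$ with $0\le\zeta\le\frac12$ that is even in $x_2$ and compactly supported in $\{x_1>2R\}$. Set

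$$g(x)=\zeta(x)\sin(rx_2/x_1),\qquad\mu_r=(1+g)\pi.$$

Since $g$ is odd in $x_2$, $\mu_r$ is a probability density. On $\{x_1>2R\}$, we have $D=\Pi$ and $\Pi\nabla(x_2/x_1)=0$. Therefore

$$\operatorname{div}(\pi D\nabla g)=\sin(rx_2/x_1)\,F,\qquad F=\operatorname{div}(\pi D\nabla\zeta)\in C_c^\infty,$$

and $F$ does not depend on $r$.

The phases $\xi\cdot x\pm rx_2/x_1$ in (7) are linear in $x_2$. For a sufficiently small $c_0>0$, their slopes have modulus at least $c_0r$ on $\operatorname{supp}F$ whenever $|\xi|\le c_0r$. For such $\xi$, repeated integration by parts in $x_2$ gives $|\psi(\xi)|\le C_nr^{-n}$ for every $n$. Plancherel's theorem controls the remaining frequencies. With $n$ large,

$$\mathrm{KDS}(\mathcal L,\mu_r)\le C_nr^{-2n}+C\bar\lambda(c_0r)\|F\|_{L^2}^2\le Cr^{-(2\nu+d)}.$$

Finally, $g$ is $Cr$-Lipschitz, and the Riemann–Lebesgue lemma in $x_2$ gives

$$\mathbb E_{\mu_r}g-\mathbb E_\pi g=\int g^2\pi\ \longrightarrow\ \tfrac12\int\zeta^2\pi>0.$$

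Thus $W_1(\mu_r,\pi)\ge c/r$.

**(c)** Take $p=\pi$, $D=I$ and $g(x)=\frac12\sin(rx_1)$. By (7),

$$|\psi(\xi)|=\frac{r|\xi_1|}4\Big(e^{-|\xi-re_1|^2/2}+e^{-|\xi+re_1|^2/2}\Big).$$

Splitting $\int|\psi|^2\lambda\,d\xi$ at $|\xi|=r/2$ gives $\mathrm{KDS}\le Ce^{-cr^2}$. Testing with $g$ as in (b) gives $W_1(\mu_r,\pi)\ge c/r$. ∎

### B.8 Proof of Theorem 8

Put $\varepsilon=\varepsilon_*+1/N$. If $\varepsilon>\varepsilon_0$, with $\varepsilon_0$ as in (16), the claim follows from $\Delta_T\le Cm_2(\mu_i)$. Assume $\varepsilon\le\varepsilon_0$.

Let $\hat\mu_i$ be the empirical measure of $D_i$. By (8), the diagonal values of $\mathcal L_x\mathcal L_{x'}k$ are at most $C\langle x\rangle^4$, uniformly over $\mathcal S_K$. Lemma 1 therefore gives, simultaneously for all $\mathcal L\in\mathcal S_K$,

$$0\le\mathrm{KDS}(\mathcal L,\hat\mu_i)\le\Big(1-\frac1N\Big)\widehat{\mathrm{KDS}}(\mathcal L,D_i)+\frac{Cm_4(\hat\mu_i)}N. \tag{17}$$

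For each fixed model, the U-statistic is unbiased. Comparing the estimator with a fixed model, taking expectations, and then taking the infimum over $\mathcal M$ yields

$$\mathbb E\sum_i\widehat{\mathrm{KDS}}(\hat{\mathcal L}_i,D_i)\le\varepsilon.$$

Summing (17) over $i$ with $\mathcal L=\hat{\mathcal L}_i$, we obtain $\mathbb E\,\mathrm{KDS}(\hat{\mathcal L}_i,\hat\mu_i)\le C\varepsilon$ for each $i$.

Apply Theorem 4 to $(\hat{\mathcal L}_i,\hat\mu_i)$ with the deterministic radius $r(\varepsilon)$. Jensen's inequality and (16) give

$$\mathbb E\,\Delta_T(\hat{\mathcal L}_i,\hat\mu_i)\le\frac C{r(\varepsilon)}\left(m_2(\mu_i)+\sqrt{\frac{C\varepsilon}{\ell(r(\varepsilon))}}\right)\le C\omega(\varepsilon).$$

By (5) and the triangle inequality,

$$\Delta_T(\hat{\mathcal L}_i,\mu_i)\le\Delta_T(\hat{\mathcal L}_i,\hat\mu_i)+(1+\kappa)\,W_1(\hat\mu_i,\mu_i).$$

By (6), the expectation of the last term is at most $CN^{-1/(d+1)}\le C\omega(1/N)\le C\omega(\varepsilon)$. This proves the first claim. The second follows from the bound $W_1(\hat\pi_i,\mu_i)\le2\Delta_T(\hat{\mathcal L}_i,\mu_i)$ in Corollary 5. ∎
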